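\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}

\title{Short proofs of the Peng--Liao second-order expansions\\ for convolutions with light tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract}~~Peng and Liao (2015) found second-order expansions of convolution
tails for two families of tails, $e^{-\alpha t+\chi(t)}$ and $b(t)e^{-\alpha t}$,
where $\alpha>0$ and the functions $\chi$, $b$ are second-order regularly varying.
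We give short proofs of both of their theorems, under their restrictions on the
indices. For the first family, the proof dispenses with their assumption that
$\chi$ is eventually differentiable and concave, and it gives a sharper remainder.
\end{quote}

\section{Introduction}\label{sec1}

Throughout, $F$ and $G$ are distributions on $[0,\infty)$ whose tails $\Fb=1-F$
and $\Gb=1-G$ never vanish, and $X$, $Y$ are independent random variables with
these distributions. We study the convolution tail $\overline{F*G}(t)=P(X+Y>t)$
as $t\to\infty$.

For $\alpha\ge0$, one writes $F\in\mathcal L_\alpha$ when
$\Fb(t-u)/\Fb(t)\to e^{\alpha u}$ for every real $u$. Put
$m_F(\alpha)=Ee^{\alpha X}$. The members of $\mathcal L_\alpha$ for which
$m_F(\alpha)<\infty$ and $\overline{F*F}(t)\sim2m_F(\alpha)\Fb(t)$ form the
convolution equivalent class $\mathcal S_\alpha$, which goes back to Chistyakov
(1964) and Chover et al.\ (1973). Embrechts and Goldie (1980) showed that
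convolution preserves $\mathcal L_\alpha$. Cline (1986) determined the first-order
behavior of convolution tails for the families
\begin{equation}\label{fam1}
\Fb(t)=e^{-\alpha t+\chi(t)},\qquad \chi\in RV_\rho,\quad 0<\rho<1,
\end{equation}
(under regularity conditions on $\chi$) and
\begin{equation}\label{fam2}
\Fb(t)=b(t)e^{-\alpha t},\quad \Gb(t)=c(t)e^{-\alpha t},\qquad
b\in RV_\beta,\quad c\in RV_\gamma,
\end{equation}
where $\alpha>0$ and $RV_\theta$ denotes regular variation with index $\theta$.
Further first-order results in $\mathcal L_\alpha$, for $m_F(\alpha)=\infty$, are
due to Cui et al.\ (2018).

Peng and Liao (2015) obtained the next terms for both families, assuming
second-order regular variation of $\chi$, $b$ and $c$. We know of no other proof
of their expansions. A related result is Corollary 3.7 of Horst and Xu (2023),
which treats the Lebesgue convolution $\int_0^tb(t-u)c(u)\,du$ for indices above
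$-1$. The argument of Peng and Liao passes through seven auxiliary lemmas. For
\eqref{fam1}, they derive a rate of convergence for $t\chi'(t)/\chi(t)$ and carry
two-sided second-order bounds on $\chi$ through two Laplace-type computations. For
\eqref{fam2}, they establish second-order regular variation of $bc$ and, when
$\gamma>-1$, of $\int_0^te^{\alpha u}dG(u)$. They then make separate estimates in
five regimes with $\gamma\le-1$.

Our purpose is to prove both theorems without these steps. For \eqref{fam1}, only
the values of $\Fb$ in a narrow window around $t/2$ matter, and the contribution
of the window is a monotone function of those values. We may therefore replace
$\chi$ by a pure power \emph{before} differentiating or integrating anything. One
explicit Laplace integral remains, and $\chi'$ is not needed. For \eqref{fam2},
one integration by parts handles $\gamma>-1$. The five remaining regimes are
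special cases of a single formula, \eqref{master} below, which uses only the
first-order regular variation of $c$.

The individual devices are known. The monotonicity argument is a finite-$t$ form
of Lemma 4 of Foss et al.\ (2009), who use it for first-order tail equivalence.
The point here is that on a window of width $o(t)$ it is accurate to second order.
Laplace's method and passage to a smoother distribution are used at first order,
for lighter tails, by Balkema et al.\ (1993) and Asmussen et al.\ (2017). Weak
convergence of rescaled measures is familiar from the treatment of Karamata's
Tauberian theorem in Feller (1971, Section XIII.5). For \eqref{fam2} we keep two
steps of Peng and Liao, namely the split at $t/2$ and the expansion of
$b(t-u)/b(t)$.

Section \ref{sec2} lists the standard facts on regular variation that we use.
Section \ref{sec3} states the results, with two examples, and Section \ref{sec4}
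contains the proofs.

\section{Preliminaries}\label{sec2}

Limits are taken as $t\to\infty$. We write $z_+=\max(z,0)$ and
\[
h_\tau(x)=\frac{x^\tau-1}{\tau}\quad(\tau<0),\qquad h_0(x)=\log x .
\]

\begin{definition}
Let $g$ be measurable and eventually positive. We write $g\in RV_\theta$ if
\begin{equation}\label{rv}
g(tx)/g(t)\to x^\theta,\qquad x>0.
\end{equation}
For $\tau\le0$, we write $g\in2RV_{\theta,\tau}$ with auxiliary function $A$ if
$A(t)\to0$, $A$ is eventually positive or eventually negative, and
\begin{equation}\label{2rv}
\frac{g(tx)/g(t)-x^\theta}{A(t)}\to x^\theta h_\tau(x),\qquad x>0.
\end{equation}
\end{definition}

The first lemma combines the uniform convergence theorem with Karamata's theorem.

\begin{lemma}\label{lem1}
\emph{(Bingham et al., 1987, Section 1.5)}
Let $g\in RV_\theta$. Then \eqref{rv} holds locally uniformly on $(0,\infty)$. If
$g$ is positive and locally bounded on $[0,\infty)$, then
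\[
\int_0^tg(u)\,du\in RV_{(\theta+1)_+},\qquad
\frac{tg(t)}{\int_0^tg(u)\,du}\to(\theta+1)_+ .
\]
If in addition $g$ is integrable, as is the case when $\theta<-1$, then
$tg(t)/\int_t^\infty g(u)\,du\to-\theta-1$.
\end{lemma}

The second consists of a weak form of Drees' inequality and a representation.

\begin{lemma}\label{lem2}
Let $g\in2RV_{\theta,\tau}$ with auxiliary function $A$.
\begin{itemize}
\item[(i)] \emph{(Drees, 1998; de Haan and Ferreira, 2006, Theorems B.2.1, B.2.18
and 2.3.9)} We have $|A|\in RV_\tau$, and \eqref{2rv} holds locally uniformly on
$(0,\infty)$. For each $\varepsilon>0$ there are $K,t_0>0$ such that
\[
|g(tx)/g(t)-x^\theta|\le K|A(t)|x^{\theta+\tau-\varepsilon}
\qquad\text{whenever } t_0/t\le x\le1 .
\]
\item[(ii)] \emph{(Hua and Joe, 2011, Lemma 3)} If $\tau<0$, then
$g(t)=at^\theta\bigl(1+A(t)/\tau+o(A(t))\bigr)$ for some $a>0$.
\end{itemize}
\end{lemma}

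\section{Main results}\label{sec3}

Theorem \ref{th1}, Proposition \ref{prop} and Theorem \ref{th2} are numbered as in
Peng and Liao (2015). Their proofs take the auxiliary functions to be positive. We
allow either sign, and accordingly write absolute values in the remainders. We
begin with the family \eqref{fam1}.

\begin{theorem}\label{th1}
Suppose that $\Fb(t)=e^{-\alpha t+\chi(t)}$, where $\alpha>0$ and
$\chi\in2RV_{\rho,\rho_1}$ with auxiliary function $A_1$. If $0<\rho<1$ and
$\rho+\rho_1<0$, then
\begin{align}
\frac{\chi^{1/2}(t/2)\,\overline{F*F}(t)}{t\,\Fb^2(t/2)}
={}&\frac\alpha2\sqrt{\frac{\pi}{\rho(1-\rho)}}
-\frac{2^{\rho-5}\alpha\sqrt\pi\,(2-\rho)(3-\rho)}{(\rho(1-\rho))^{3/2}\chi(t)}
-\frac1{2^\rho}\sqrt{\frac{\rho\pi}{1-\rho}}\,\frac{\chi(t)}t\notag\\
&+o\bigl(|A_1(t)|\chi(t)\bigr)+O\Bigl(\frac1{\chi^2(t)}+\frac1t\Bigr).\label{main1}
\end{align}
\end{theorem}

\begin{remark}
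Peng and Liao also assume that $\chi'$ eventually exists and is nonincreasing.
Their remainder is $o(|A_1(t)|\chi(t)+1/\chi(t)+\chi^{1/2}(t)/t)$, which follows
from \eqref{main1} because $\chi(t)\to\infty$.
\end{remark}

\begin{example}
Theorem \ref{th1} applies to some purely atomic distributions. Let $Z\ge0$ have
tail $\exp(-\alpha t+t^{1/2}+t^{-1})$ for large $t$, and let
$X=\lceil Z^3\rceil^{1/3}$. Then $\Fb(t)=P(Z>\lfloor t^3\rfloor^{1/3})$, so
$\chi(t)=t^{1/2}+t^{-1}+O(t^{-2})$. Hence $\chi\in2RV_{1/2,-3/2}$ with
$A_1(t)=-\frac32t^{-3/2}$, and
\[
\overline{F*F}(t)=2^{1/4}\sqrt\pi\,t^{3/4}\,\Fb^2(t/2)
\Bigl(\alpha-\frac{1+15\alpha/8}{\sqrt{2t}}+O(t^{-1})\Bigr).
\]
\end{example}

For the family \eqref{fam2}, we first expand the part of the convolution tail on
which $Y\le t/2$. Put
\[
M_1(t)=\frac1{\Fb(t)}\int_{[0,t/2]}\Fb(t-u)\,dG(u),
\]
and define, for $\gamma>-1$ and $\gamma>-2$ respectively,
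\[
I(\beta,\gamma)=\int_0^{1/2}(1-x)^\beta x^\gamma\,dx,\qquad
J(\beta,\gamma)=\int_0^{1/2}\bigl((1-x)^\beta-1\bigr)x^\gamma\,dx .
\]

\begin{proposition}\label{prop}
Suppose that \eqref{fam2} holds with $\alpha>0$ and $\beta,\gamma\in\R$, and that
$b\in2RV_{\beta,\rho_2}$, $\rho_2\le0$, with auxiliary function $A_2$.

\smallskip\noindent
\emph{(i)} For $\gamma\le-1$ there are five cases.
\begin{itemize}
\item[(a)] If $\gamma=-1$ and $m_G(\alpha)=\infty$, then
\[
M_1(t)=\alpha\int_0^{t/2}c(u)\,du+1+\alpha J(\beta,-1)\,tc(t)
+o\Bigl(tc(t)+|A_2(t)|\int_0^{t/2}c(u)\,du\Bigr).
\]
\item[(b)] If $\gamma=-1$ and $m_G(\alpha)<\infty$, then
\[
M_1(t)=m_G(\alpha)-(\alpha+o(1))\int_{t/2}^\infty c(u)\,du+o(|A_2(t)|).
\]
\item[(c)] If $-2<\gamma<-1$, then
\[
M_1(t)=m_G(\alpha)+\alpha\Bigl(J(\beta,\gamma)+\frac{2^{-\gamma-1}}{\gamma+1}+o(1)\Bigr)tc(t)
+o(|A_2(t)|).
\]
\item[(d)] If $\gamma=-2$ and $\int_1^\infty uc(u)\,du=\infty$, then
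\[
M_1(t)=m_G(\alpha)-\frac{\alpha\beta+o(1)}t\int_1^{t/2}uc(u)\,du+o(|A_2(t)|).
\]
\item[(e)] If $\gamma\le-2$ and $\int_1^\infty uc(u)\,du<\infty$, then
\[
M_1(t)=m_G(\alpha)-\frac{\beta+o(1)}t\int_0^\infty ue^{\alpha u}\,dG(u)+o(|A_2(t)|).
\]
\end{itemize}
\emph{(ii)} For $\gamma>-1$, suppose also that $c\in2RV_{\gamma,\rho_3}$,
$\rho_3\le0$, with auxiliary function $A_3$, and that $\gamma+\rho_3+1>0$. Then
\begin{align}
\frac{M_1(t)}{tc(t)}={}&\alpha\int_0^{1/2}(1-x)^\beta x^\gamma
\bigl[1+A_2(t)h_{\rho_2}(1-x)+A_3(t)h_{\rho_3}(x)\bigr]dx\notag\\
&-\frac{\beta I(\beta-1,\gamma)+2^{-\beta-\gamma}}t
+o\bigl(t^{-1}+|A_2(t)|+|A_3(t)|\bigr).\label{M1}
\end{align}
\end{proposition}

\begin{theorem}\label{th2}
Suppose that \eqref{fam2} holds with $\alpha>0$ and $\beta,\gamma\in\R$. Let
$b\in2RV_{\beta,\rho_2}$ and $c\in2RV_{\gamma,\rho_3}$, where $\rho_2,\rho_3\le0$,
with auxiliary functions $A_2$ and $A_3$. Assume $\beta+\rho_2+1>0$ if $\beta>-1$,
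and $\gamma+\rho_3+1>0$ if $\gamma>-1$. Then
\begin{equation}\label{main2}
\overline{F*G}(t)=\Fb(t)M_1(t)+\Gb(t)M_2(t),
\end{equation}
where $M_1$ is expanded in Proposition \ref{prop} and $M_2$ satisfies the following.
\begin{itemize}
\item[(i)] For $\beta\le-1$, statements (a)--(e) hold with
$(M_1,G,c,\beta,\gamma,A_2)$ replaced by $(M_2,F,b,\gamma,\beta,A_3)$.
\item[(ii)] For $\beta>-1$,
\begin{align}
\frac{M_2(t)}{tb(t)}={}&\alpha\int_0^{1/2}(1-x)^\gamma x^\beta
\bigl[1+A_3(t)h_{\rho_3}(1-x)+A_2(t)h_{\rho_2}(x)\bigr]dx\notag\\
&-\frac{\gamma I(\gamma-1,\beta)}t+o\bigl(t^{-1}+|A_2(t)|+|A_3(t)|\bigr).\label{M2}
\end{align}
\end{itemize}
\end{theorem}

\begin{remark}
Three constants in Proposition \ref{prop} have longer expressions in Peng and Liao
(2015), and we check that they agree with ours. Integration by parts gives
\[
J(\beta,-1)=\beta\int_0^{1/2}(1-x)^{\beta-1}\log x\,dx+(1-2^{-\beta})\log2,
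\]
which is their constant in (a). It also gives
\begin{equation}\label{Iparts}
\beta I(\beta-1,\nu+1)=(\nu+1)I(\beta,\nu)-2^{-\beta-\nu-1},\qquad\nu>-1.
\end{equation}
Their coefficients of $t^{-1}$ and of $\alpha A_3(t)$ in \eqref{M1} are
\begin{gather*}
2\beta I(\beta-1,\gamma+1)-\beta I(\beta-1,\gamma)-2(\gamma+1)I(\beta,\gamma),\\
\frac{\beta I(\beta-1,\gamma+\rho_3+1)-2^{-\rho_3}\beta I(\beta-1,\gamma+1)
+\bigl(2^{-\rho_3}(\gamma+1)-\gamma-\rho_3-1\bigr)I(\beta,\gamma)}
{\rho_3(\gamma+\rho_3+1)} .
\end{gather*}
By \eqref{Iparts} these equal $-\beta I(\beta-1,\gamma)-2^{-\beta-\gamma}$ and
$(I(\beta,\gamma+\rho_3)-I(\beta,\gamma))/\rho_3$, as in \eqref{M1}. The second is
read as a limit when $\rho_3=0$. Their coefficients for $M_2$ are the symmetric
ones, with $2^{-\beta-\gamma}$ added to that of $t^{-1}$ when $\beta>-1$, in
agreement with \eqref{M2}.
\end{remark}

\begin{example}
Let $\alpha=1$ and $b(t)=c(t)=1+t$, so that $F=G$ is the gamma distribution of
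shape $2$. Here $\beta=\gamma=1$, $\rho_2=\rho_3=-1$ and $A_2(t)=A_3(t)=-1/t$. The
integrals in \eqref{M1} and \eqref{M2} add up to $\frac16+\frac2{3t}$, and the two
explicit multiples of $t^{-1}$ add up to $-\frac1{2t}$. Thus
\[
e^t\,\overline{F*G}(t)=t(1+t)^2\Bigl(\frac16+\frac1{6t}+o(t^{-1})\Bigr)
=\frac{t^3}6+\frac{t^2}2+o(t^2),
\]
as it must be for the gamma distribution of shape $4$.
\end{example}

\section{Proofs}\label{sec4}

For $0\le v\le t/2$, put $Q(F,G)=P(X+Y>t,\ X>v,\ Y>v)$. On the event $X+Y>t$, at
most one summand can lie in $[0,v]$. Hence
\begin{equation}\label{split}
\overline{F*G}(t)=\int_{[0,v]}\Fb(t-u)\,dG(u)+\int_{[0,v]}\Gb(t-u)\,dF(u)+Q(F,G).
\end{equation}
Conditioning on $Y$ gives
\begin{equation}\label{Q}
Q(F,G)=\Fb(v)\Gb(t-v)+\int_{(v,t-v]}\Fb(t-u)\,dG(u).
\end{equation}
Our only auxiliary lemma is the comparison argument of Foss et al.\ (2009).

\begin{lemma}\label{lem3}
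Let $F_0$ be a distribution and $k_1,k_2>0$. If $k_1\Fb_0\le\Fb\le k_2\Fb_0$ on
$[v,t-v]$, then
\[
k_1^2\,Q(F_0,F_0)\le Q(F,F)\le k_2^2\,Q(F_0,F_0).
\]
\end{lemma}

\noindent{\bf Proof.}
By \eqref{Q} and the symmetry of $Q$,
\[
Q(F,F)\le k_2Q(F_0,F)=k_2Q(F,F_0)\le k_2^2Q(F_0,F_0).
\]
The same chain with $k_1$ and reversed inequalities gives the lower bound. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th1}.}
By Lemma \ref{lem2}, $\chi(u)=au^\rho+r(u)$ with $a>0$ and
$r(u)\sim A_1(u)\chi(u)/\rho_1$. So $r$ eventually has constant sign,
$|r|\in RV_{\rho+\rho_1}$, and $r(u)\to0$. The function $-\alpha u+au^\rho$ is
concave and vanishes at $0$, so it decreases once it is negative. Therefore
\[
\Fb_0(u)=\min\{1,e^{-\alpha u+au^\rho}\},\qquad u\ge0,
\]
is the tail of a distribution, and $\Fb(u)=e^{r(u)}\Fb_0(u)$ for large $u$. Take
$t$ large and put
\[
s=t/2,\qquad\lambda=as^\rho,\qquad\delta=\lambda^{-1/4},\qquad v=(1-\delta)s .
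\]
With $\phi(x)=2-(1+x)^\rho-(1-x)^\rho$, we have
\begin{equation}\label{prod}
\Fb_0(s-sx)\Fb_0(s+sx)\le\Fb_0^2(s)\,e^{-\lambda\phi(x)}\quad\text{for }|x|\le1,
\quad\text{with equality for }|x|\le\delta .
\end{equation}
The binomial series gives
\[
\phi(x)=-2\sum_{j\ge1}\binom\rho{2j}x^{2j}=\kappa x^2+\omega x^4+\cdots,\qquad
\kappa=\rho(1-\rho),\quad\omega=\frac{\kappa(2-\rho)(3-\rho)}{12}.
\]
Every term is nonnegative, so $\phi(x)\ge\kappa x^2$.

\emph{Reduction to $F_0$.} The ratio $\Fb(u-1)/\Fb_0(u)$ is locally bounded and
tends to $e^\alpha$. Hence $\Fb(u)\le\Fb(u-1)\le K\Fb_0(u)$ for all $u\ge0$ and
some $K$. Cover $[0,v]$ by the intervals $(u-1,u]$ with
$u=v,v-1,\dots,v-\lfloor v\rfloor$. By \eqref{prod}, each contributes at most
\[
\Fb(t-u)\Fb(u-1)\le K^2\,\Fb_0^2(s)\,e^{-\kappa\lambda\delta^2}
\]
to either integral in \eqref{split} with $G=F$. These integrals are therefore
$O\bigl(\Fb^2(s)\,se^{-\kappa\sqrt\lambda}\bigr)$.

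Since $\delta\to0$, Lemma \ref{lem1} gives $r(u)=r(s)+o(r(s))$ uniformly on
$[v,t-v]$. On this interval, then, $\Fb/\Fb_0=e^{r(s)}(1+o(r(s)))$ uniformly. Now
\eqref{split} and Lemma \ref{lem3} yield
\begin{equation}\label{reduce}
\frac{\overline{F*F}(t)}{\Fb^2(s)}
=\bigl(1+o(r(s))\bigr)\frac{Q(F_0,F_0)}{\Fb_0^2(s)}
+O\bigl(se^{-\kappa\sqrt\lambda}\bigr).
\end{equation}
The last term decays faster than every power of $s$.

\emph{Computation for $F_0$.} On $[v,t-v]$ the density of $F_0$ is
$(\alpha-a\rho u^{\rho-1})\Fb_0(u)$. Substituting $u=s+sx$ in \eqref{Q} and using
\eqref{prod}, we get
\[
\frac{Q(F_0,F_0)}{\Fb_0^2(s)}=e^{-\lambda\phi(\delta)}
+\int_{-\delta}^\delta\bigl(\alpha s-\rho\lambda(1+x)^{\rho-1}\bigr)e^{-\lambda\phi(x)}\,dx .
\]
As $\phi$ is even, we may replace $(1+x)^{\rho-1}$ by its even part, which is
$1+O(x^2)$. The inequality $|e^{-z}-1+z|\le z^2/2$, applied to
$z=\lambda(\phi(x)-\kappa x^2)\ge0$, gives
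\[
e^{-\lambda\phi(x)}=e^{-\lambda\kappa x^2}
\bigl(1-\lambda\omega x^4+O(\lambda x^6+\lambda^2x^8)\bigr)
\]
uniformly for $|x|\le\delta$. Since $\lambda\delta^2=\sqrt\lambda$, dropping
$e^{-\lambda\phi(\delta)}$ and extending the resulting Gaussian integrals to $\R$
causes errors smaller than every power of $s$. Using
\[
\int_\R x^{2j}e^{-\lambda\kappa x^2}dx
=\sqrt{\frac\pi{\kappa\lambda}}\;\frac{1\cdot3\cdots(2j-1)}{(2\kappa\lambda)^j},
\]
we obtain
\begin{equation}\label{laplace}
\frac{Q(F_0,F_0)}{\Fb_0^2(s)}=s\sqrt{\frac\pi{\kappa\lambda}}
\Bigl(\alpha-\frac{\alpha(2-\rho)(3-\rho)}{16\kappa\lambda}-\frac{\rho\lambda}s
+O(\lambda^{-2}+s^{-1})\Bigr).
\end{equation}
Insert \eqref{laplace} in \eqref{reduce} and multiply by $\chi^{1/2}(s)/(2s)$. Both
$\chi(s)$ and $2^{-\rho}\chi(t)$ equal $\lambda(1+O(A_1(t)))$. Moreover
$A_1(t)=o(|A_1(t)|\chi(t))$ and $r(s)=O(|A_1(t)|\chi(t))$. This gives
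\eqref{main1}. \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{prop}.}
For $f\in C[0,\frac12]$, let
\[
L_t(f)=\int_{[0,t/2]}f(u/t)\,e^{\alpha u}\,dG(u).
\]
Put $p(x)=(1-x)^\beta$ and $q(x)=p(x)h_{\rho_2}(1-x)$. By Lemma \ref{lem2}(i),
$b(t-tx)/b(t)=p(x)+A_2(t)q(x)+o(A_2(t))$ uniformly on $[0,\frac12]$. Since
$\Fb(t-u)/\Fb(t)=e^{\alpha u}b(t-u)/b(t)$, it follows that
\begin{equation}\label{ML}
M_1(t)=L_t(p)+A_2(t)L_t(q)+o(A_2(t))L_t(1).
\end{equation}
We shall also use integration by parts: for $g\in C^1[0,z]$,
\begin{equation}\label{parts}
\int_{[0,z]}g(u)e^{\alpha u}\,dG(u)
=g(0)-g(z)c(z)+\int_0^z\bigl(\alpha g(u)+g'(u)\bigr)c(u)\,du .
\end{equation}

(i) Let $\theta=(\gamma+2)_+$ and
\[
V(t)=\int_{[0,t]}ue^{\alpha u}\,dG(u)=\int_0^t(\alpha u+1)c(u)\,du-tc(t).
\]
Lemma \ref{lem1}, applied to $(\alpha u+1)c(u)\in RV_{\gamma+1}$, shows that
$tc(t)$ is $O(1/t)$ times the last integral, and hence that
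\begin{equation}\label{V}
V\in RV_\theta,\qquad\alpha t^2c(t)/V(t)\to\theta .
\end{equation}
So the measures on $[0,\frac12]$ with distribution functions $x\mapsto V(tx)/V(t)$
converge weakly. The limit is $\theta x^{\theta-1}dx$ if $\theta>0$, and the unit
mass at $0$ if $\theta=0$. For $f\in C^1[0,\frac12]$,
\[
L_t(f)=f(0)L_t(1)+\frac{V(t)}t\int_{[0,1/2]}\frac{f(x)-f(0)}x\,\frac{d_xV(tx)}{V(t)},
\]
and the integrand is continuous when given the value $f'(0)$ at $0$. As $q(0)=0$,
this gives $A_2(t)L_t(q)=o(V(t)/t)$. Taking $f=p$ and using \eqref{ML} and
\eqref{V}, we arrive at
\begin{equation}\label{master}
M_1(t)=\bigl(1+o(A_2(t))\bigr)L_t(1)+
\begin{cases}
\bigl(\alpha J(\beta,\gamma)+o(1)\bigr)\,tc(t),&\gamma>-2,\\[2pt]
\bigl(-\beta+o(1)\bigr)\,V(t)/t,&\gamma\le-2.
\end{cases}
\end{equation}

The five cases are now read off. By \eqref{parts},
$L_t(1)=1+\alpha\int_0^{t/2}c(u)\,du+O(c(t))$, which gives (a). Tonelli's theorem
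gives $m_G(\alpha)=1+\alpha\int_0^\infty c(u)\,du$. This is finite in the other
four cases, so that
\[
L_t(1)=m_G(\alpha)-\alpha\int_{t/2}^\infty c(u)\,du+O(c(t)),\qquad
\frac{tc(t)}{\int_{t/2}^\infty c(u)\,du}\to-2^{\gamma+1}(\gamma+1),
\]
the limit coming from Lemma \ref{lem1}. This gives (b) and (c). If $\gamma\le-2$,
the same display and \eqref{V} show that
$L_t(1)-m_G(\alpha)=O(tc(t))=o(V(t)/t)$. It remains to note that
$V(t)\sim V(t/2)\sim\alpha\int_1^{t/2}uc(u)\,du$ in case (d), while
$V(t)\to\int_0^\infty ue^{\alpha u}dG(u)<\infty$ in case (e).

(ii) For $f\in C[0,\frac12]$ we claim that
\begin{equation}\label{S}
S_t(f):=\int_0^{1/2}f(x)\frac{c(tx)}{c(t)}\,dx
=\int_0^{1/2}f(x)x^\gamma\bigl(1+A_3(t)h_{\rho_3}(x)\bigr)dx+o(A_3(t)).
\end{equation}
Apply Lemma \ref{lem2}(i) to $c$ with $0<\varepsilon<\gamma+\rho_3+1$, and
integrate $f(x)\bigl(c(tx)/c(t)-x^\gamma\bigr)/A_3(t)$. On $[t_0/t,\frac12]$,
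dominated convergence applies. The integral over $[0,t_0/t]$ tends to $0$, because
\[
\int_0^{t_0/t}\Bigl(\frac{c(tx)}{c(t)}+x^\gamma\Bigr)dx
=O\Bigl(\frac1{tc(t)}+t^{-\gamma-1}\Bigr),
\]
and both $1/(tc(t))$ and $t^{-\gamma-1}$ are $o(A_3(t))$, their index $-\gamma-1$
being less than $\rho_3$. This proves \eqref{S}.

For $f\in C^1[0,\frac12]$, formula \eqref{parts} with $g(u)=f(u/t)$ and $z=t/2$ reads
\[
\frac{L_t(f)}{tc(t)}=\alpha S_t(f)
+\frac1t\Bigl(S_t(f')-f(\tfrac12)\frac{c(t/2)}{c(t)}\Bigr)+\frac{f(0)}{tc(t)} .
\]
In particular $L_t(f)/(tc(t))\to\alpha\int_0^{1/2}f(x)x^\gamma dx$, which is all
that \eqref{ML} requires for $f=q$ and $f=1$. For $f=p$, the first term is expanded
in \eqref{S}, the bracket tends to $-\beta I(\beta-1,\gamma)-2^{-\beta-\gamma}$,
and the last term is $o(A_3(t))$. Thus \eqref{ML} becomes \eqref{M1}. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th2}.}
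Take $v=t/2$ in \eqref{split}. Then $Q(F,G)=\Fb(t/2)\Gb(t/2)$, so \eqref{main2}
holds with
\[
M_2(t)=\frac1{\Gb(t)}\int_{[0,t/2]}\Gb(t-u)\,dF(u)+\frac{b(t/2)c(t/2)}{c(t)} .
\]
Proposition \ref{prop}, with $F$ and $G$ interchanged, expands the first term. The
second is $(2^{-\beta-\gamma}+o(1))\,b(t)$. If $\beta>-1$, it cancels the term
$-2^{-\beta-\gamma}b(t)$ coming from \eqref{M1}, and \eqref{M2} follows. If
$\beta\le-1$, we use only that it is $o(tb(t))$. The preceding proof shows that
each remainder in (a)--(e) absorbs $o(tc(t))$, so after the interchange each
absorbs $o(tb(t))$. \qed

\end{document}
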